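\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bd}{\mathscr{F}(\Omega,\R)}
\newcommand{\Prob}{\mathscr{P}(\Omega)}
\newcommand{\Can}{\{0,1\}^{\N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\iconv}{\mathbin{\square}}

\title{Distributional Robustness with IPMs:\\ Exact Penalties and a Zero--One--$\omega_1$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimization (DRO) explains regularization as protection against shifts of the data distribution. Husain (2020) gave an identity between the worst-case loss over a ball of any Integral Probability Metric (IPM) and a penalized loss. That identity is valid for a finitely additive adversary. We show that for ordinary probability distributions it can fail by the whole range of the loss, already for the Kolmogorov metric, and we determine what replaces it. For every countably generated IPM, closing the test functions under lower limits gives an exact penalty, also for losses unbounded above. For every uniformly bounded class, the original penalty is correct up to an increase of the radius by Grothendieck's double-limit defect, and this bound is sharp. Our main result is a trichotomy: over the subclasses of a uniformly bounded class, the number of rounds of limits needed is zero, one or uncountable. One round suffices exactly when the class is totally bounded in every $L^1(\mu)$, which for separable classes is the universal Glivenko--Cantelli property. Otherwise some subclass defines an IPM for which no choice of test functions makes the original identity true. We deduce an exact formula for the robust $f$-GAN objective.
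\end{abstract}

\section{Introduction}
A model fitted to a distribution $P$ is often used on a slightly different one. Distributionally Robust Optimization (DRO) accounts for this by replacing the expected loss $\int h\,dP$ with its supremum over all $Q$ within distance $\epsilon$ of $P$. For many distances this supremum equals the original loss plus a penalty, so that robust training and regularized training are the same problem.

Husain \cite[Theorem 1]{husain} states such a result for the Integral Probability Metric (IPM) $d_\F$ of an arbitrary class $\F$ of bounded measurable functions. For bounded measurable $h$, it reads
\begin{equation}\label{eq:husain}
\sup_{Q:\,d_\F(Q,P)\le\epsilon}\int h\,dQ=\int h\,dP+\Lambda_{\F,\epsilon}(h),
\end{equation}
where $\Lambda_{\F,\epsilon}$ is an infimal convolution built from the uniformly closed convex hull of $\F$. The proof uses weak$^*$ compactness of the set of probabilities, which requires admitting finitely additive $Q$. This makes a difference. For the Kolmogorov metric on $\R$, $P=\delta_0$ and the $0$--$1$ loss $h=\one_{(-\infty,0)}$, the supremum over probability distributions is $\min(\epsilon,1)$, whereas the right-hand side of \eqref{eq:husain} is $1$ for every $\epsilon>0$.

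In this paper the adversary chooses countably additive distributions. We define a decreasing family of penalties $\Lambda^\alpha_{\F,\epsilon}$, where the ordinal $\alpha$ counts rounds of pointwise lower limits applied to the test functions, and $\Lambda^0_{\F,\epsilon}=\Lambda_{\F,\epsilon}$. The family stabilizes by the first uncountable ordinal $\omega_1$, and for every countably generated IPM we obtain
\begin{equation}\label{eq:main}
\boxed{\ \sup_{Q:\,d_\F(Q,P)\le\epsilon}\int h\,dQ=\int h\,dP+\Lambda^{\omega_1}_{\F,\epsilon}(h)\ }
\end{equation}
The use of this formula depends on how many rounds are really needed, and most of the paper is about that question. The answer ties the equivalence of robustness and regularization to the uniform law of large numbers.

There are three theorems, all in Section 3. Section 4 applies them to $f$-GANs.

\noindent$\triangleright$ (Theorem \ref{thm:exact}) Identity \eqref{eq:main} on any Polish space, for any $P$-integrable Borel loss that is bounded below. It covers every class of bounded continuous test functions and needs no compactness or uniform bound.

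\noindent$\triangleright$ (Theorem \ref{thm:radius}) For any uniformly bounded $\F$, the right-hand side of \eqref{eq:husain} lies between the robust losses at radii $\epsilon$ and $\epsilon+\gamma(\F)$, where $\gamma$ measures the failure of double limits to commute. For convex even $\F$, the least increase of the radius that works for all subclasses lies in $[\gamma(\F)/2,\gamma(\F)]$, and both ends occur.

\noindent$\triangleright$ (Theorem \ref{thm:law}) The subclasses of a uniformly bounded class need $0$, $1$ or $\omega_1$ rounds in the worst case, and never anything in between. In the first two cases \eqref{eq:husain} holds once the convex hull is closed under pointwise limits. In the third case there is a subclass for which \eqref{eq:husain} fails for every class generating the same IPM.

\section{Preliminaries}
\subsection{Notation}
Throughout, $\Omega$ is a nonempty Polish space, $\Bd$ is the space of bounded Borel functions on it, and $\Prob$ is the set of \emph{countably additive} Borel probability measures. We abbreviate $\int h\,dQ$ to $Qh$. Inequalities and limits of functions are pointwise unless stated otherwise. The convex hull of $\F\subseteq\Bd$ is $\co\F$, and its closure in the uniform norm is $\overline{\co}\,\F$. A class is \emph{even} if $\F=-\F$.

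The IPM of $\F$, its ball and the robust loss are
\[
d_\F(Q,P)=\sup_{f\in\F}(Qf-Pf),\qquad B_{\epsilon,\F}(P)=\{Q\in\Prob:d_\F(Q,P)\le\epsilon\},
\]
\[
V_{\F,\epsilon}(h)=\sup_{Q\in B_{\epsilon,\F}(P)}Qh .
\]
We adjoin the function $0$ to every class and subclass. This changes neither the balls nor the penalty in \eqref{eq:husain}. A class $\F'\subseteq\Bd$ is a \emph{generator} of $d_\F$ if $d_{\F'}=d_\F$ on $\Prob\times\Prob$. We call $\F$ \emph{countably generated} if it contains a countable generator of $d_\F$.

Every class of continuous functions is countably generated. Indeed, for rational $r$ the set $\{d_\F>r\}$ is the union of the weakly open sets $\{(Q,P):Qf-Pf>r\}$, and countably many of them suffice because $\Prob^2$ is separable and metrizable. This covers the Wasserstein, Dudley, Sobolev and Maximum Mean Discrepancy (MMD) classes whenever their members are continuous. The total variation and Fisher classes contain generators consisting of continuous functions, so they are countably generated too.

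\subsection{Background and Related Work}
IPMs and their generators were studied by M\"uller \cite{muller}. Husain's penalty is
\[
\Lambda_{\F,\epsilon}(h)=(J_P\iconv\epsilon\Theta_\F)(h)=\inf_{h_1+h_2=h}\big(J_P(h_1)+\epsilon\Theta_\F(h_2)\big),
\]
where $J_P(h)=\sup h-Ph$ and $\Theta_\F(h)=\inf\{\lambda>0:h\in\lambda\,\overline{\co}\,\F\}$. The inequality ``$\le$'' in \eqref{eq:husain} always holds, so the upper bounds derived from it in \cite{husain} are unaffected by our examples.

Exact duality over countably additive distributions is known under additional structure. Zhu et al.\ \cite{zhu} treat kernel and IPM balls for upper semicontinuous losses on compact domains. Blanchet and Murthy \cite{bm} treat transport balls on Polish spaces. Fang et al.\ \cite{fang} treat IPMs built from piecewise affine losses under a moment constraint. In hypothesis testing, Larsson, Ramdas and Ruf \cite{lrr} obtain an unrestricted duality by admitting finitely additive measures. We keep the set of distributions fixed and enlarge the set of test functions.

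Delbaen \cite{delbaen} proved that increasing convex functionals on the bounded continuous functions of a Polish space are represented by countably additive measures when they are continuous from below; see also \cite{ckt,nendel}. Our Lemma \ref{lem:tight} is a form of this result, combined with a change of topology, and we include a proof for convenience. Closing a set of dual functions under lower limits is a device from pathwise superhedging \cite{vovk,bchpp}. Theorem \ref{thm:exact} applies these two ideas to IPMs. The main new results are Theorems \ref{thm:radius} and \ref{thm:law}.

The double-limit condition is Grothendieck's criterion for weak compactness \cite{groth}, and its link with minimax theorems is classical \cite{young}. Its quantitative form passes to convex hulls \cite{fhmz,cmr}. Hanneke, Livni and Moran \cite{hlm} and Holzman \cite{holzman} characterize the win--lose games all of whose subgames have a value. We follow them in quantifying over subclasses, and the case $\gamma=0$ of Theorem \ref{thm:radius} is an analogue of their result. Theorem \ref{thm:law} draws on the theory of pointwise compact sets of Rosenthal \cite{ros74,ros77} and Bourgain, Fremlin and Talagrand \cite{bft}. Its lower bounds adapt two further ideas: that iterated Fr\'echet filters cannot be separated from their duals by sets of low Borel class \cite{katetov,dsr}, and Christensen's use of Baire category for finitely additive measures \cite{chris}.

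\section{Distributional Robustness}
We first define the penalties and show that the last of them is exact. We then bound the error of the first, and finally determine how many are needed.

\begin{definition}[Iterated penalties]
Fix $\F\subseteq\Bd$ and $P\in\Prob$. Let $\G_0=\{f-Pf:f\in\co\F\}$. For $0<\alpha<\omega_1$, let $\G_\alpha$ consist of the functions $\liminf_n g_n$, where the $g_n\in\bigcup_{\beta<\alpha}\G_\beta$ are bounded below by a common constant. Put $\G_{\omega_1}=\bigcup_{\alpha<\omega_1}\G_\alpha$. For $P$-integrable $h$ and $\epsilon>0$, set
\[
\Lambda^\alpha_{\F,\epsilon}(h)=\inf\{b+\epsilon\lambda:\ b\in\R,\ \lambda>0,\ g\in\G_\alpha,\ h\le Ph+b+\lambda g\}.
\]
\end{definition}
The sets $\G_\alpha$ increase with $\alpha$. Their members are Borel and bounded below, and may take the value $+\infty$. A further round adds nothing to $\G_{\omega_1}$, since countably many countable ordinals have a countable supremum.

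For bounded $h$ and $g=f-Pf$, the least admissible $b$ is $J_P(h-\lambda f)$. Since $J_P$ is continuous in the uniform norm, $\Lambda^0_{\F,\epsilon}=\Lambda_{\F,\epsilon}$ on $\Bd$. Fatou's lemma and induction on $\alpha$ give
\begin{equation}\label{eq:weak}
Qg\le d_\F(Q,P)\quad(g\in\G_{\omega_1}),\qquad\text{and hence}\qquad V_{\F,\epsilon}(h)\le Ph+\Lambda^\alpha_{\F,\epsilon}(h).
\end{equation}
For $\alpha=0$ the second inequality can be strict for familiar metrics.
\begin{enumerate}
\item[(a)] \textbf{(Kolmogorov metric)} Let $\F=\{\pm\one_{(-\infty,t]}:t\in\R\}$, $P=\delta_0$ and $h=\one_{(-\infty,0)}$. Then $Qh\le d_\F(Q,P)$, with equality for mixtures of $\delta_0$ and $\delta_{-1}$, so $V_{\F,\epsilon}(h)=\min(\epsilon,1)$. Every $g\in\G_0$ is left-continuous with $g(0)=0$. Thus $h\le b+\lambda g$ forces $b\ge1$, and $\Lambda_{\F,\epsilon}(h)=1$.
\item[(b)] \textbf{(Sobolev IPM)} Let $\mu$ be the standard Gaussian on $\R^3$ and let $\F$ consist of the bounded $C^1$ functions with $\mu\|\nabla f\|^2\le1$. Take $P=\delta_0$ and $h=\one_{\R^3\setminus\{0\}}$. If $\psi$ is a smooth bump with $\psi(0)=1$, then $-cr^{-1/2}\psi(\cdot/r)\in\F$ for some $c>0$ and all $r>0$. Letting $r\to0$ shows that the ball is $\{P\}$, so $V_{\F,\epsilon}(h)=0$. Continuity of the test functions again gives $\Lambda_{\F,\epsilon}(h)=1$.
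\end{enumerate}

\begin{theorem}\label{thm:exact}
Let $\F\subseteq\Bd$ be countably generated, $P\in\Prob$ and $\epsilon>0$. For every Borel $h:\Omega\to\R$ that is bounded below and has $Ph<\infty$,
\[
\sup_{Q\in B_{\epsilon,\F}(P)}Qh=Ph+\Lambda^{\omega_1}_{\F,\epsilon}(h).
\]
The infimum defining the penalty is attained if $V_{\F,\epsilon}(h)<V_{\F,\epsilon'}(h)$ for some $\epsilon'$.
\end{theorem}
\begin{proof}[Proof sketch (details in the Appendix)]
Closure under lower limits lets us reduce $h$ heavily outside finite unions of small balls while barely changing the dual value. Near-optimal distributions for finitely many constraints are then tight, and a limit point satisfies all the constraints.
\end{proof}

Countable generation cannot simply be dropped. Let $\Omega=[0,1]\cup\{2\}$, let $P=\delta_2$, and let $\F$ consist of the indicators of meager Borel subsets of $[0,1]$. Every finite Borel measure on $[0,1]$ is carried by a meager set, so $d_\F(Q,P)=Q([0,1])$. Every $g\in\G_{\omega_1}$ vanishes outside a meager set. For $h=\one_{[0,1]}$ the two sides are therefore $\min(\epsilon,1)$ and $1$.

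The same argument gives a criterion for the original identity.
\begin{corollary}\label{cor:fatou}
Let $\F$ be countably generated and fix $P$ and $\epsilon>0$. Identity \eqref{eq:husain} holds for all $h\in\Bd$ if and only if $\Lambda_{\F,\epsilon}(h_n)\to\Lambda_{\F,\epsilon}(h)$ whenever $h_n\uparrow h$ in $\Bd$.
\end{corollary}

We next ask how conservative the original penalty can be. No countability is needed for this.
\begin{definition}
Let $\F$ be uniformly bounded. Its \emph{double-limit defect} is
\[
\gamma(\F)=\sup\Big(\lim_m\lim_nf_n(x_m)-\lim_n\lim_mf_n(x_m)\Big),
\]
taken over sequences $f_n\in\F$ and $x_m\in\Omega$ for which all the limits exist. Its \emph{radius inflation} $\rho(\F)$ is the infimum of the $r\ge0$ such that $Ph+\Lambda_{\F',\epsilon}(h)\le V_{\F',\epsilon+r}(h)$ for all $\F'\subseteq\F$, $P\in\Prob$, $\epsilon>0$ and $h\in\Bd$.
\end{definition}

\begin{theorem}\label{thm:radius}
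Let $\F\subseteq\Bd$ be uniformly bounded. For all $P\in\Prob$, $\epsilon>0$ and $h\in\Bd$,
\[
V_{\F,\epsilon}(h)\le Ph+\Lambda_{\F,\epsilon}(h)\le V_{\F,\epsilon+\gamma(\F)}(h).
\]
If $\F$ is also convex and even, then $\gamma(\F)/2\le\rho(\F)\le\gamma(\F)$, and when $\gamma(\F)>0$ identity \eqref{eq:husain} fails for a countable subclass. Each of the two bounds on $\rho$ is attained by a convex even class with $\gamma=1$.
\end{theorem}
\begin{proof}[Proof sketch (details in the Appendix)]
If the upper bound fails, we can choose distributions and test functions alternately so that each defeats all earlier choices of the other kind. Their iterated limits then differ by more than $\gamma(\F)$. Conversely, differences of functions witnessing $\gamma(\F)$ reproduce the Kolmogorov example at half the scale.
\end{proof}

We now turn to the number of rounds.
\begin{definition}[Depth]
The \emph{depth} of a countably generated class $\F$ is the least $\alpha\le\omega_1$ such that $V_{\F,\epsilon}(h)=Ph+\Lambda^\alpha_{\F,\epsilon}(h)$ for all $P\in\Prob$, $\epsilon>0$ and $h\in\Bd$. The \emph{hereditary depth} $D(\F)$ of any class is the supremum of the depths of its countably generated subclasses.
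\end{definition}
Call $\F$ \emph{universally totally bounded} if it is totally bounded in $L^1(\mu)$ for every $\mu\in\Prob$. For uniformly bounded classes with a countable pointwise dense subset, van Handel \cite[Theorem 1.3]{vh} showed that this is equivalent to the universal Glivenko--Cantelli property: empirical means converge almost surely, uniformly over $\F$, under every distribution.

\begin{theorem}\label{thm:law}
Let $\F\subseteq\Bd$ be uniformly bounded.
\begin{enumerate}
\item[(i)] Suppose $\F$ is universally totally bounded and countably generated. Then its depth is at most $1$. The set $\overline\F$ of pointwise limits of sequences in $\co\F$ generates $d_\F$, and
\[
\sup_{Q\in B_{\epsilon,\F}(P)}Qh=Ph+\min_{h_1+h_2=h}\big(J_P(h_1)+\epsilon\Theta_{\overline\F}(h_2)\big)
\]
for all $P\in\Prob$, $\epsilon>0$ and $h\in\Bd$.
\item[(ii)] Suppose $\F$ is not universally totally bounded. Then there are a countable $\F'\subseteq\F$, a point mass $P$ and $\epsilon,\kappa>0$ with the following properties. For each $\alpha<\omega_1$, some $\{0,1\}$-valued Borel loss $h$ satisfies
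\[
V_{\F',\epsilon}(h)\le1-\kappa,\qquad Ph+\Lambda^\alpha_{\F',\epsilon}(h)=1 .
\]
Moreover, a single $\{0,1\}$-valued Borel loss $h$ satisfies $V_{\F',\epsilon}(h)\le1-\kappa$ and $Ph+\Lambda_{\F'',\epsilon}(h)=1$ for every generator $\F''$ of $d_{\F'}$.
\item[(iii)] Consequently $D(\F)\in\{0,1,\omega_1\}$. If $\F$ is convex and even, then
\[
D(\F)=\begin{cases}
0&\text{if }\gamma(\F)=0,\\
1&\text{if }\gamma(\F)>0\text{ and $\F$ is universally totally bounded},\\
\omega_1&\text{if $\F$ is not universally totally bounded}.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch (details in the Appendix)]
In case (i), pointwise compactness shows that every iterated lower limit lies below a single limit. In case (ii), a sequence in $\F$ approximates the coordinates of a Cantor set. The dual functions for suitable losses must then encode arbitrary Borel sets, which a fixed countable number of rounds cannot do. A Baire category argument rules out all other generators.
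\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Depths of some IPMs. All classes are taken to be countably generated.}
\label{tab}
\begin{tabular}{lll}
\toprule
IPM & $\F$ & Depth\\
\midrule
MMD, bounded measurable kernel & $\{f:\|f\|_k\le1\}$ & $0$\\
Littlestone discrepancy & indicators, finite Littlestone dimension & $0$\\
Kolmogorov metric & $\{\pm\one_{(-\infty,t]}:t\in\R\}$ & $1$\\
VC-type discrepancy & uniformly bounded, finite pseudo-dimension & $\le1$\\
Largest gap in coordinate means & $\{x\mapsto\pm x_k:k\in\N\}$ on $\Can$ & $\omega_1$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} gives examples. In its first two rows $\gamma=0$. For the MMD, iterated limits of inner products of bounded sequences in a Hilbert space agree. A class of indicators with $\gamma>0$ contains arbitrarily long threshold patterns, so it has infinite Littlestone dimension. Uniformly bounded classes of finite pseudo-dimension are universally totally bounded \cite{haussler}, which together with example (a) gives the next two rows. The last row is the model case in the proof of part (ii).

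Part (ii) also shows that no other reading of the closed convex hull can make \eqref{eq:husain} true in general. Even M\"uller's maximal generator fails, so a one-sided enlargement such as $\G_{\omega_1}$ cannot be replaced by a larger generator of the same metric.

\section{Distributional Robustness of $f$-GANs}
Let $f:\R\to(-\infty,\infty]$ be convex and lower semicontinuous with $f(1)=0$, and let $f^\star$ be its conjugate. Let $\mathcal H\subseteq\Bd$ be a set of discriminators with values in $\operatorname{dom}f^\star$ (we do not adjoin $0$ to $\mathcal H$). For a model $\mu$ and data $Q$, the $f$-GAN objective \cite{nowozin} is
\[
\operatorname{GAN}_{f,\mathcal H}(\mu;Q)=\sup_{h\in\mathcal H}\big(Qh-\mu f^\star(h)\big).
\]
Write $R_\epsilon$ for its supremum over $Q\in B_{\epsilon,\F}(P)$. Husain \cite[Theorem 3]{husain} bounds $R_\epsilon$ by $\operatorname{GAN}_{f,\mathcal H}(\mu;P)+\epsilon\sup_{h\in\mathcal H}\Theta_\F(h)$. Our results give its exact value.

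\begin{corollary}\label{cor:gan}
Put $R^\alpha_\epsilon=\sup_{h\in\mathcal H}\big(Ph+\Lambda^\alpha_{\F,\epsilon}(h)-\mu f^\star(h)\big)$. If $\F$ is countably generated, then $R_\epsilon=R^{\omega_1}_\epsilon$. If it is also uniformly bounded and universally totally bounded, then $R_\epsilon=R^1_\epsilon$. For every uniformly bounded $\F$, we have $R_\epsilon\le R^0_\epsilon\le R_{\epsilon+\gamma(\F)}$.
\end{corollary}
\begin{proof}
Exchanging the suprema gives $R_\epsilon=\sup_{h\in\mathcal H}\big(V_{\F,\epsilon}(h)-\mu f^\star(h)\big)$. Apply Theorems \ref{thm:exact}, \ref{thm:law}(i) and \ref{thm:radius}, respectively.
\end{proof}

For instance, take the setting of example (a), $f^\star(y)=y$, and the single discriminator $h=\one_{(-\infty,0)}$. Uniform limits of left-continuous functions are left-continuous, so $\Theta_\F(h)=\infty$ and the earlier bound is vacuous. The exact value is $\operatorname{GAN}_{f,\mathcal H}(\mu;P)+\min(\epsilon,1)$.

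\section{Conclusion}
Against countably additive distributions, IPM robustness equals regularization once enough limits of the test functions are admitted. For convex, even, uniformly bounded classes, commuting double limits characterize when no subclass needs any limits. Universal total boundedness characterizes when one round is always enough, and without it no countable number of rounds is. We have not classified the depths of classes that are not uniformly bounded. We also leave open whether an individual uniformly bounded class can have depth strictly between $1$ and $\omega_1$.

\clearpage
\appendix
\section{Proofs of Main Results}
When the class and $P$ are clear, we write $V_\epsilon$ for $V_{\F,\epsilon}$ and
\[
U^\alpha_\epsilon(h)=Ph+\Lambda^\alpha_{\F,\epsilon}(h)=\inf\{c+\epsilon\lambda:\ \lambda>0,\ g\in\G_\alpha,\ h\le c+\lambda g\}.
\]
Since $0\in\G_0$, we have $U^\alpha_\epsilon(h)\le\sup h$. Since $d_\F(\cdot,P)$ is convex, $t\mapsto V_t(h)$ is concave and nondecreasing on $[0,\infty)$. We use three published facts.
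\begin{enumerate}
\item[(F1)] Countably many Borel functions on a Polish space are continuous for some finer Polish topology with the same Borel sets \cite[Section 13]{kechris}.
\item[(F2)] For each $\xi<\omega_1$, some Borel subset of $\Can$ is not in the Borel class $\Sigma^0_\xi$ \cite[Theorem 22.4]{kechris}.
\item[(F3)] Let $C$ be a uniformly bounded set of continuous functions on a Polish space, in which every sequence has a pointwise convergent subsequence. Then the pointwise closure of $C$ is sequentially compact, and each of its members is the pointwise limit of a sequence in $C$. This is the angelicity of the space of Baire-one functions; see \cite{ros77} and \cite[Theorem 3F]{bft}.
\end{enumerate}
We also need the following standard form of the minimax theorem.

\begin{lemma}\label{lem:finite}
Let $u_1,\dots,u_n$ be bounded functions on a nonempty set. If $\sup u>c$ for every $u\in\co\{u_1,\dots,u_n\}$, then some finitely supported probability $Q$ has $Qu_i>c$ for all $i$.
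\end{lemma}
\begin{proof}
Otherwise the convex set of vectors $(Qu_i)_{i\le n}$ misses the open set $(c,\infty)^n$. A separating hyperplane gives a probability vector $t$ with $\sum_it_iu_i\le c$ everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{lemma}[cf.\ \cite{delbaen}]\label{lem:tight}
Let $\mathcal A\subseteq\Bd$ be countable with $0\in\mathcal A$. Suppose that $\Phi:\Bd\to[-\infty,\infty)$ satisfies
\begin{enumerate}
\item[(1)] $\Phi(u)\le\sup(u-g)$ for all $u\in\Bd$ and $g\in\co\mathcal A$;
\item[(2)] $\Phi(u)\le\sup_k\Phi(u_k)$ whenever $u_k\uparrow u$ in $\Bd$.
\end{enumerate}
Then $\Phi(h)\le\sup_{Q\in\Prob}\inf_{g\in\mathcal A}Q(h-g)$ for every $h\in\Bd$.
\end{lemma}
\begin{proof}
Let $c<\Phi(h)$ and list $\mathcal A$ as $g_1=0,g_2,\dots$. By (F1) we may assume that $h$ and all $g_i$ are continuous. Fix a complete compatible metric and a dense sequence.

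We choose sets $A_n$, each a finite union of closed balls of radius $1/n$, such that
\[
h_n=h-\sum_{j\le n}2^j\one_{\Omega\setminus A_j}\quad\text{satisfies}\quad\Phi(h_n)>c .
\]
Start from $h_0=h$. Given $h_{n-1}$, let $A^k$ be the union of the closed balls of radius $1/n$ around the first $k$ points of the dense sequence. Then $h_{n-1}-2^n\one_{\Omega\setminus A^k}\uparrow h_{n-1}$, so by (2) we can take $A_n=A^k$ for some $k$.

By (1) and Lemma \ref{lem:finite}, there is a finitely supported $Q_n$ with $Q_n(h_n-g_i)>c$ for $i\le n$. The case $i=1$ gives $Q_n(\Omega\setminus A_j)\le2^{-j}(\sup h-c)$ for $j\le n$. Let $A_j'$ be the union of $A_j$ and the supports of $Q_1,\dots,Q_{j-1}$. The set $\bigcap_{j>m}A_j'$ is closed and totally bounded, hence compact. Every $Q_n$ gives its complement mass at most $2^{-m}(\sup h-c)$.

By Prokhorov's theorem, a subsequence of $(Q_n)$ converges weakly to some $Q\in\Prob$. Since $h\ge h_n$ and $h-g_i$ is bounded and continuous, $Q(h-g_i)\ge c$ for all $i$.
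\end{proof}

\begin{proof}[Proof of the theorem]
By \eqref{eq:weak}, it suffices to prove $U^{\omega_1}_\epsilon(h)\le V_\epsilon(h)$ when $V_\epsilon(h)<\infty$. The concave function $t\mapsto V_t(h)$ is at least $Ph$, so it is then finite on $[0,\infty)$. It has a supergradient $\lambda_0\ge0$ at $\epsilon$. Put $w=V_\epsilon(h)-\lambda_0\epsilon$ and fix $\lambda>0$ with $\lambda\ge\lambda_0$. Then
\begin{equation}\label{eq:lagr}
Qh\le w+\lambda\,d_\F(Q,P)\qquad\text{for all }Q\in\Prob .
\end{equation}
Let $\F_0\subseteq\F$ be a countable generator, and set
\[
\mathcal A=\{\lambda(f-Pf):f\in\F_0\},\qquad\Phi(u)=\inf\{c:\ u\le c+\lambda g\text{ for some }g\in\G_{\omega_1}\}.
\]
Condition (1) of Lemma \ref{lem:tight} holds because $\co\mathcal A\subseteq\lambda\G_0$. For (2), let $u_k\uparrow u$ and $c>\sup_k\Phi(u_k)$. Choose $g_k\in\G_{\omega_1}$ with $u_k\le c+\lambda g_k$. All $g_k$ are at least $(\inf u_1-c)/\lambda$, so $g=\liminf_kg_k$ lies in $\G_{\omega_1}$, and $u\le c+\lambda g$.

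The lemma and \eqref{eq:lagr} now give $\Phi(\min(h,n))\le w$ for every $n$. Choose $g_n\in\G_{\omega_1}$ with $\min(h,n)\le w+1/n+\lambda g_n$. These functions have a common lower bound because $h$ is bounded below. So $g=\liminf_ng_n\in\G_{\omega_1}$ satisfies $h\le w+\lambda g$, and
\[
U^{\omega_1}_\epsilon(h)\le V_\epsilon(h)+(\lambda-\lambda_0)\epsilon .
\]
Let $\lambda\downarrow\lambda_0$. If $V_{\epsilon'}(h)>V_\epsilon(h)$ for some $\epsilon'$, then $\lambda_0>0$, and the choice $\lambda=\lambda_0$ gives a minimizer.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fatou}}
If $h_n\uparrow h$, then $Ph_n\to Ph$ and $V_\epsilon(h_n)\to V_\epsilon(h)$ by monotone convergence. This proves necessity.

For sufficiency, let $\F_0\subseteq\F$ be a countable generator. Apply Lemma \ref{lem:tight} to $\Phi=U^0_\epsilon$ and
\[
\mathcal A=\{k(f-Pf-\epsilon):\ f\in\F_0,\ k=0,1,2,\dots\}.
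\]
Members of $\co\mathcal A$ have the form $\lambda(g-\epsilon)$ with $\lambda\ge0$ and $g\in\G_0$, which gives (1). The hypothesis gives (2). Finally, $\inf_{g\in\mathcal A}Q(h-g)$ equals $Qh$ on the ball and $-\infty$ outside it. Hence $U^0_\epsilon\le V_\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:radius}}
For a bounded function $K:A\times B\to\R$, let $\gamma(K)$ be the supremum of
\[
\lim_m\lim_nK(a_n,b_m)-\lim_n\lim_mK(a_n,b_m)
\]
over sequences for which all the limits exist. The next lemma is a one-sided version of the results of \cite{fhmz,cmr}.

\begin{lemma}\label{lem:mix}
Extending $K$ bilinearly to finitely supported probabilities on $A$ and on $B$ does not change $\gamma(K)$.
\end{lemma}
\begin{proof}
The function $(b,a)\mapsto-K(a,b)$ has the same defect as $K$, so it suffices to treat mixtures on $A$ and then apply the result twice. Let $\mu_n$ be finitely supported probabilities on $A$, and suppose that
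\[
p=\lim_m\lim_nK(\mu_n,b_m),\qquad q=\lim_n\lim_mK(\mu_n,b_m)
\]
exist. Let $A_0$ be the countable union of the supports. After passing to a subsequence of $(b_m)$, the limit $z_\infty(a)=\lim_mK(a,b_m)$ exists for all $a\in A_0$. Put $z_m(a)=K(a,b_m)$. The closure $Z$ of $z(A_0)$ in $\R^{\N\cup\{\infty\}}$ is compact and metrizable, so the images of the $\mu_n$ have a weak limit point $\mu$ on $Z$. Then $\int z_m\,d\mu\to p$ and $\int z_\infty\,d\mu=q$. By the reverse Fatou lemma,
\[
p-q\le\int\big(\limsup_mz_m-z_\infty\big)\,d\mu .
\]
So some $z\in Z$ has $\limsup_mz_m-z_\infty\ge p-q$. Choose $a_n\in A_0$ with $z(a_n)\to z$, and a subsequence of the indices $m$ along which $z_m$ tends to its upper limit. Along these sequences the two iterated limits of $K$ are $\limsup_mz_m$ and $z_\infty$. Hence $\gamma(K)\ge p-q$.
\end{proof}

\paragraph{The two inequalities.}
The first is \eqref{eq:weak}. For the second, fix $c<U^0_\epsilon(h)$ and let $\mathcal Q$ be the convex set of finitely supported $Q$ with $Qh>c$. We claim that
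\begin{equation}\label{eq:star}
\text{for each finite }S\subseteq\co\F,\text{ some }Q\in\mathcal Q\text{ has }Qf-Pf<\epsilon\text{ for all }f\in S .
\end{equation}
A convex combination of $h-c$ and the functions $\epsilon+Pf-f$, $f\in S$, has the form $t(h-c)+(1-t)(\epsilon-g)$ with $g\in\G_0$. If $t=0$, its $P$-mean is $\epsilon>0$. If $t>0$, put $\lambda=(1-t)/t$; its supremum is
\[
t\big(\sup(h-\lambda g)+\lambda\epsilon-c\big)\ge t\big(U^0_\epsilon(h)-c\big)>0 .
\]
So \eqref{eq:star} follows from Lemma \ref{lem:finite}.

Suppose that $d_\F(Q,P)>r$ for every $Q\in\mathcal Q$. Given $Q_1,\dots,Q_n\in\mathcal Q$, apply Lemma \ref{lem:finite} on the set $\F$ to the functions $f\mapsto Q_mf-Pf$. It gives $f_n\in\co\F$ with $Q_mf_n-Pf_n>r$ for all $m\le n$. Then choose $Q_{n+1}$ by \eqref{eq:star} with $S=\{f_1,\dots,f_n\}$. The resulting sequences satisfy
\[
Q_mf_n-Pf_n>r\quad(m\le n),\qquad Q_mf_n-Pf_n<\epsilon\quad(m>n).
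\]
Pass to subsequences along which $Pf_n$ converges and both iterated limits of $Q_mf_n$ exist. Lemma \ref{lem:mix}, with $K(f,x)=f(x)$, gives $r-\epsilon\le\gamma(\F)$.

Therefore $V_r(h)>c$ for every $r>\epsilon+\gamma(\F)$. A finite concave function is continuous on $(0,\infty)$, so $V_{\epsilon+\gamma(\F)}(h)\ge c$. This proves the second inequality. Since $\gamma$ is monotone under inclusion, it also gives $\rho(\F)\le\gamma(\F)$.

\paragraph{The lower bound on $\rho$.}
Let $\F$ be convex, even and bounded by $M$. Let $0<s<\gamma(\F)$ and $0<\epsilon<s/3$. Choose $f_n\in\F$ and $x_m\in\Omega$ such that
\[
a_n=\lim_mf_n(x_m)\to a,\qquad b_m=\lim_nf_n(x_m)\to b,\qquad b-a>s .
\]
Choose $k$ such that $b-a_k>s$ and, for all $n>k$, both $|a_n-a_k|\le\epsilon$ and $|f_n(x_1)-f_k(x_1)|\le\epsilon$. Then choose $m_0$ such that $b_m-f_k(x_m)>s$ for $m\ge m_0$. Put
\[
e_n=\tfrac12(f_n-f_k),\qquad\F'=\{e_n:n>k\}\subseteq\F,\qquad P=\delta_{x_1},\qquad T=\{x_m:m\ge m_0\}.
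\]
The functions $g_n=e_n-Pe_n$ satisfy $\lim_mg_n(x_m)\le\epsilon$, and so does every member of the set $\G_0$ built from $\F'$. Thus $\one_T\le c+\lambda g$ implies $1\le c+\lambda\epsilon$, and $U^0_\epsilon(\one_T)=1$ for $\F'$.

On the other hand, $\liminf_ng_n\ge(s-\epsilon)/2$ on $T$, and $g_n\ge-2M$ everywhere. By Fatou's lemma,
\[
d_{\F'}(Q,P)\ge\tfrac12(s-\epsilon)\,Q(T)-2M\big(1-Q(T)\big).
\]
So $V_{\F',r}(\one_T)<1$ whenever $r<(s-\epsilon)/2$. Taking $r=\epsilon$ shows that \eqref{eq:husain} fails for the countable class $\F'$. We also get $\rho(\F)\ge(s-3\epsilon)/2$. Let $\epsilon\downarrow0$ and $s\uparrow\gamma(\F)$.

\paragraph{Both ends occur.}
Let $\F_\R$ and $\F_\N$ be the convex hulls of $\{\pm\one_{(-\infty,t]}:t\in\R\}$ on $\R$ and of $\{\pm\one_{[1,n]}:n\in\N\}$ on $\N=\{1,2,\dots\}$. Any sequence of signed indicators has a subsequence of constant sign, so $\gamma\le1$ for both classes by Lemma \ref{lem:mix}. The threshold at $n$ and the points $x_m=m$ show that $\gamma=1$. Example (a), with $\epsilon\downarrow0$, gives $\rho(\F_\R)=1$.

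It remains to prove $\rho(\F_\N)\le1/2$. Fix $\F'\subseteq\F_\N$, $P$, $\epsilon$, $h$ and $c<U^0_\epsilon(h)$. Members of $\F'$ have finite support, and $\F'$ is separable in the uniform norm. Apply \eqref{eq:star} to the initial segments of a dense sequence in $\F'$, and take a pointwise limit point $q$ of the resulting mass functions. This is a measure on $\N$ of total mass $1-t$ for some $t\in[0,1]$, and
\[
qf-Pf\le\epsilon\quad(f\in\F'),\qquad c\le qh+t\limsup_mh(m).
\]
Let $Q^m=q+t\delta_m$ and $\eta_m=(q+P)((m,\infty))$. Write $f\in\F'$ as $\sum_nc_n\one_{[1,n]}$ with $\sum_n|c_n|\le1$, and put $\tau=\sum_{n\ge m}|c_n|$. We have $|f(m)|\le\tau$. Also $|(Q^m-P)([1,n])|$ is at most $1$ for $n<m$ and at most $\eta_m$ for $n\ge m$. These two observations give, respectively,
\[
Q^mf-Pf\le\epsilon+\tau,\qquad Q^mf-Pf\le1-\tau+\eta_m .
\]
Averaging, $d_{\F'}(Q^m,P)\le(1+\epsilon+\eta_m)/2\le\epsilon+1/2$ for large $m$. Hence $V_{\F',\epsilon+1/2}(h)\ge\limsup_mQ^mh\ge c$. \qed

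\subsection{Proof of Theorem \ref{thm:law}}
We need a version of Rosenthal's dichotomy \cite{ros74} that controls the values of the functions from both sides. The proof follows his splitting argument.

\begin{lemma}\label{lem:cantor}
Let $(f_n)$ be a uniformly bounded sequence in $\Bd$ with no pointwise convergent subsequence. There are $n_1<n_2<\cdots$, numbers $a\in\R$ and $s>0$, and a continuous injection $\theta:\Can\to\Omega$ such that each $f_{n_k}\circ\theta$ is continuous and
\[
|f_{n_k}(\theta(x))-a-sx_k|\le s/100\qquad(k\in\N,\ x\in\Can).
\]
\end{lemma}
\begin{proof}
By (F1), assume the $f_n$ are continuous, and fix a complete compatible metric. Consider triples $(Y,I_0,I_1)$, where $Y\subseteq\Omega$ and $I_0,I_1$ are open intervals. A point $y\in Y$ \emph{oscillates} along an infinite $L\subseteq\N$ if each of $I_0,I_1$ contains $f_n(y)$ for infinitely many $n\in L$. The triple is \emph{large} along an infinite set $N$ if it has an oscillating point along every infinite $L\subseteq N$. Largeness passes to infinite subsets of $N$. We use the following principle.
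\begin{quote}
(D) Suppose that along every infinite $L\subseteq N$, at least one of countably many given triples has an oscillating point. Then one of them is large along some infinite subset of $N$.
\end{quote}
If not, choose infinite sets $N\supseteq L_1\supseteq L_2\supseteq\cdots$ such that the $j$th triple has no oscillating point along $L_j$. An infinite $L\subseteq N$ with every $L\setminus L_j$ finite then contradicts the hypothesis.

Along every infinite $L$, some sequence $(f_n(y))_{n\in L}$ has two distinct cluster values. Apply (D) to the triples with $Y=\Omega$ and
\[
I_i=(a+is-s/100,\ a+is+s/100),\qquad a,s\in\mathbb Q,\ s>0 .
\]
We obtain $a$ and $s$ for which $\Omega$ is large along some infinite set. Keep these intervals fixed.

\emph{Splitting.} Let $Y_1,\dots,Y_p$ be large along $N$. We claim that for some $n\in N$ and some infinite $N'\subseteq N$, all $2p$ sets $Y_j\cap f_n^{-1}(I_i)$ are large along $N'$. Otherwise, starting from $L_0=N$, we can choose $n_l\in L_{l-1}$, infinite sets $L_l\subseteq L_{l-1}\cap(n_l,\infty)$ and pairs $(j_l,i_l)$ such that no point of $Y_{j_l}\cap f_{n_l}^{-1}(I_{i_l})$ oscillates along $L_l$. Some pair $(j,i)$ occurs infinitely often; let $L$ be the set of the corresponding $n_l$. Some $y\in Y_j$ oscillates along $L$, so $f_{n_l}(y)\in I_i$ for some $n_l\in L$. As $L\setminus L_l$ is finite, $y$ also oscillates along $L_l$. This is a contradiction.

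\emph{Shrinking.} An open set is a countable union of open balls of arbitrarily small diameter whose closures it contains. If the set is large along $N$, then by (D) one of these balls is large along an infinite subset of $N$.

Alternate the two steps, starting from $Y_\emptyset=\Omega$. This gives $n_1<n_2<\cdots$ and nonempty open sets $Y_\sigma$, indexed by finite binary words, such that
\[
\overline{Y_{\sigma i}}\subseteq Y_\sigma\cap f_{n_k}^{-1}(I_i),\qquad\operatorname{diam}Y_{\sigma i}\le1/k\qquad(|\sigma|=k-1).
\]
Let $\theta(x)$ be the unique point of $\bigcap_kY_{x_1\cdots x_k}$. This map is continuous for the refined topology, and hence for the original one. It is injective because $I_0\cap I_1=\emptyset$.
\end{proof}

We recover the known fact (see \cite{bft,vh}) that a uniformly bounded class is universally totally bounded if and only if each of its sequences has a pointwise convergent subsequence. The ``if'' direction is dominated convergence. For the other direction, the functions in Lemma \ref{lem:cantor} are pairwise at distance at least $0.49s$ in $L^1(\mu)$, where $\mu$ is the image of fair coin tossing under $\theta$.

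\paragraph{Part (i).}
Dominated convergence gives $d_{\overline\F}=d_\F$. Let $\F_0\subseteq\F$ be a countable generator, and make its members continuous by (F1). Total boundedness passes to convex hulls, so (F3) applies to $\co\F_0$. Its pointwise closure $K$ is therefore sequentially compact and contained in $\overline\F$.

We claim that every $g$ in the set $\G_{\omega_1}$ built from $\F_0$ satisfies $g\le f-Pf$ for some $f\in K$. This is clear for $\G_0$. Suppose $g=\liminf_ng_n$ with $g_n\le f_n-Pf_n$ and $f_n\in K$. A subsequence of $(f_n)$ converges to some $f\in K$, and along it $Pf_n\to Pf$. So $g\le f-Pf$, and the claim follows by induction.

Now let $(b,\lambda,g)$ be feasible for $\Lambda^{\omega_1}_{\F_0,\epsilon}(h)$ and choose such an $f$. Then $h\le Ph+b+\lambda(f-Pf)$, where $f-Pf$ lies in the set $\G_1$ built from $\F$. Also $J_P(h-\lambda f)\le b$ and $\Theta_{\overline\F}(\lambda f)\le\lambda$. Thus both $\Lambda^1_{\F,\epsilon}(h)$ and $\Lambda_{\overline\F,\epsilon}(h)$ are at most $\Lambda^{\omega_1}_{\F_0,\epsilon}(h)$, which equals $V_\epsilon(h)-Ph$ by Theorem \ref{thm:exact}. The reverse inequalities follow from \eqref{eq:weak}.

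If $V_{\epsilon'}(h)>V_\epsilon(h)$ for some $\epsilon'$, the minimizer from Theorem \ref{thm:exact} gives an optimal decomposition with $h_2=\lambda f$. Otherwise $V_\epsilon(h)=\sup h$, because sufficiently large balls are all of $\Prob$. In that case $h_2=0$ is optimal.

\paragraph{Part (ii).}
Let $M$ bound $\F$. Lemma \ref{lem:cantor} gives functions in $\F$, which we rename $f_k$, together with $a$, $s$ and $\theta$. Write $\mathbf 0$ for the zero sequence and $\bar x$ for the coordinatewise complement of $x$. Set
\[
\F'=\{f_k:k\in\N\},\qquad P=\delta_{\theta(\mathbf 0)},\qquad\eta=s/100,\qquad\epsilon=3s/4 .
\]
The functions $g_k=f_k-Pf_k$ satisfy
\begin{equation}\label{eq:coord}
|g_k|\le2M,\qquad|g_k(\theta(x))-sx_k|\le2\eta .
\end{equation}
All estimates below also hold with $\F'\cup-\F'$ in place of $\F'$. With $\theta$ the identity, this gives the last row of Table \ref{tab}.

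\emph{Step 1: losses with small robust value.}
Let $\mathcal E$ be the smallest family of subsets of $\Can$ that contains the sets $\{x:x_k=1\}$ and is closed under lower limits of sequences. Its members are Borel. By Fatou's lemma, $\nu(E)\le\sup_k\nu\{x:x_k=1\}$ for every $E\in\mathcal E$ and every finite Borel measure $\nu$.

For $E\in\mathcal E$ put $h_E=\one_{\theta(E)}$. This function is Borel because $\theta$ is a homeomorphism onto a compact set. Given $Q$, let $t=Qh_E$, and let $\nu$ be the restriction of $Q$ to $\theta(E)$, transported by $\theta^{-1}$. Then $\nu$ has total mass $t$ and $\sup_k\nu\{x:x_k=1\}=t$. By \eqref{eq:coord},
\[
d_{\F'}(Q,P)\ge t(s-2\eta)-2M(1-t).
\]
Consequently, for all $E\in\mathcal E$,
\[
V_{\F',\epsilon}(h_E)\le\frac{\epsilon+2M}{s-2\eta+2M}=:1-\kappa<1 .
\]
We shall also use the following implication, valid for any function $g$ and any $\lambda>0$:
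\begin{equation}\label{eq:cheap}
h_E\le c+\lambda g\ \text{ and }\ c+\lambda\epsilon<1\quad\Longrightarrow\quad g\circ\theta>\epsilon\text{ on }E .
\end{equation}

\emph{Step 2: the family $\mathcal E$ encodes all Borel sets.}
List the clopen subsets of $\Can$ as $C_1,C_2,\dots$, and define the continuous map $\pi(y)=(\one_{C_k}(y))_k$. We claim that for every Borel $A\subseteq\Can$ there is $E\in\mathcal E$ such that
\begin{equation}\label{eq:code}
y\in A\ \Longrightarrow\ \pi(y)\in E,\qquad y\notin A\ \Longrightarrow\ \overline{\pi(y)}\in E .
\end{equation}
For $A=C_k$, take $E=\{x:x_k=1\}$. If $E_n$ works for $A_n$ and $\one_{A_n}\to\one_A$, then $\liminf_nE_n$ works for $A$. The monotone class theorem proves the claim.

\emph{Step 3: no countable number of rounds suffices.}
Fix $\alpha<\omega_1$. There is $\xi<\omega_1$ such that $\{g\circ\theta\circ\pi>r\}\in\Sigma^0_\xi$ for all $g\in\G_\alpha$ and $r\in\R$. For $\alpha=0$ these sets are open. The induction step uses
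\[
\Big\{\liminf_nu_n>r\Big\}=\bigcup_{q\in\mathbb Q,\,q>r}\ \bigcup_N\ \bigcap_{n\ge N}\{u_n>q\}
\]
and the fact that $\alpha$ has only countably many predecessors.

By (F2), choose a Borel set $A\notin\Sigma^0_\xi$, and choose $E$ as in \eqref{eq:code}. Suppose $U^\alpha_\epsilon(h_E)<1$. By \eqref{eq:cheap}, some $g\in\G_\alpha$ has $g\circ\theta>\epsilon$ on $E$. For any $x$, the distribution $Q=\frac12(\delta_{\theta(x)}+\delta_{\theta(\bar x)})$ satisfies $d_{\F'}(Q,P)\le s/2+2\eta<\epsilon$ by \eqref{eq:coord}. So \eqref{eq:weak} gives
\[
g(\theta(x))+g(\theta(\bar x))<2\epsilon .
\]
Hence $g(\theta(x))<\epsilon$ whenever $\bar x\in E$. By \eqref{eq:code}, $A=\{g\circ\theta\circ\pi>\epsilon\}\in\Sigma^0_\xi$, a contradiction. Therefore $U^\alpha_\epsilon(h_E)=1$.

\emph{Step 4: no generator suffices.}
Let $E=\{x:x_k=1\text{ for all large }k\}\in\mathcal E$, and let $\F''$ generate $d_{\F'}$. Suppose $Ph_E+\Lambda_{\F'',\epsilon}(h_E)<1$. By \eqref{eq:cheap}, there is $f\in\co\F''$ such that the bounded Borel function
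\[
\varphi(x)=f(\theta(x))-f(\theta(\mathbf 0))
\]
exceeds $\epsilon$ on $E$. For some interval $I$ of length $\eta$, the set $\varphi^{-1}(I)$ is nonmeager. By the Baire property, it is comeager in the cylinder $[\sigma]$ determined by some word $\sigma$, of length $n$ say.

Consider the set
\[
W=\{(1,0,0,0),\ (0,1,0,0),\ (1,1,1,0),\ (1,1,0,1)\}.
\]
A point of $W^\N$ determines four points $x,y,z,w\in[\sigma]$, obtained by appending its four component sequences to $\sigma$. Each component takes both values on $W$, so each of the four maps $W^\N\to[\sigma]$ is continuous and open. Preimages of comeager sets under such maps are comeager. We can therefore choose the point so that $\varphi(x),\varphi(y),\varphi(z),\varphi(w)$ all lie in $I$.

Let $e\in E$ be the sequence that is $0$ in its first $n$ places and $1$ afterwards. By the choice of $W$, we have $e_k+z_k+w_k=x_k+y_k$ for every $k$. Put
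\[
Q_1=\tfrac13\big(\delta_{\theta(e)}+\delta_{\theta(z)}+\delta_{\theta(w)}\big),\qquad
Q_2=\tfrac13\big(\delta_{\theta(\mathbf 0)}+\delta_{\theta(x)}+\delta_{\theta(y)}\big).
\]
Lemma \ref{lem:cantor} gives $|Q_1f_k-Q_2f_k|\le2\eta$ for all $k$. Hence
\[
Q_1f-Q_2f\le d_{\F''}(Q_1,Q_2)=d_{\F'}(Q_1,Q_2)\le2\eta .
\]
Since $\varphi(\mathbf 0)=0$, it follows that
\[
\varphi(e)\le6\eta+\varphi(x)+\varphi(y)-\varphi(z)-\varphi(w)\le8\eta<\epsilon .
\]
This contradicts $e\in E$, and part (ii) is proved.

\paragraph{Part (iii).}
Universal total boundedness passes to subclasses. So part (i) gives $D(\F)\le1$ when it holds, and part (ii) gives $D(\F)=\omega_1$ when it fails. For convex even $\F$, Theorem \ref{thm:radius} shows that $D(\F)=0$ if and only if $\gamma(\F)=0$. \qed

\end{document}
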